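# Adjusting Graph-Aware Measures for Chance: A sharp spectral threshold for nearly regular graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Poulin and Théberge adjust their graph-aware similarity measures with an estimate that ignores the topology of the graph, and ask for a better one. In this paper, we find the limit of validity of their estimate on nearly regular $n$-vertex graphs whose degree $d\le n/\ln^3 n$ tends to infinity. The random partition is uniform among connected partitions in which a fraction $\beta$ of the edges is internal. There is a sharp threshold for the second eigenvalue, in absolute value, at $\theta^*d/\ln d$, where

$$\theta^*=\frac{2\sqrt\beta}{1-2\sqrt\beta}\,\ln\frac{1-\sqrt\beta}{\sqrt\beta}.$$

Below the threshold, the baseline of the adjusted graph-aware Rand index tends to 0 for every ground truth. Above it, there are regular graphs on which the baseline stays positive. Under the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, every polynomial-time estimate has a constant worst-case error above the same threshold.

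## 1 Introduction

A similarity score between two clusterings is hard to interpret without knowing the score obtained by chance. For set partitions, this baseline has a closed form under the usual random models [7, 9]. Poulin and Théberge [14] introduced *graph-aware* measures, which compare two partitions through their internal edges. To adjust them, they consider a random connected partition with a prescribed number of internal edges, and treat all edges as equally likely to be internal. They report that this works on graphs without community structure, such as Erdős–Rényi graphs, and that it underestimates the baseline on structured benchmarks. They leave a good estimate as an open question.

Later work has added graph-informed distances [4] without treating this baseline. Connected partitions have been enumerated on special families of graphs [11]. Counting them by number of parts and cut edges is #P-hard [17], and sampling them with a fixed number of parts is intractable unless NP = RP [13]. These results do not say on which graphs the estimate holds, or whether the baseline can be approximated.

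In this paper, we address both points for the uniform random model, on nearly regular graphs of growing degree $d\le n/\ln^3n$. We prove that the estimate is asymptotically exact when the second eigenvalue is at most $\theta d/\ln d$ with $\theta<\theta^*$. This confirms the claim about Erdős–Rényi graphs over a wide range of degrees. For every $\theta>\theta^*$, the estimate fails on the planted partition model of [14], although the modularity of these graphs tends to 0. For every $\theta>\theta^*$, approximating the baseline within some constant is also as hard as Small-Set Expansion. Conditionally, then, no efficient adjustment is valid up to a larger threshold than the original one.

The main step shows that the largest part of a random connected partition behaves like an Ising model at fixed magnetization. Several tools are borrowed. Random pointer maps were used by Alon [1] to count spanning trees. The mean-field behavior of Ising models of large degree is known [2], and our bound on quadratic forms follows [8]. Carlson, Davies, Kolla and Perkins [5] found a computational threshold for fixed-magnetization Ising partition functions at bounded degree. From them we take the idea that fixing the magnetization forces a balanced cut.

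Section 2 sets the notation and Section 3 recalls the adjustment. Section 4 describes random connected partitions and treats graphs below the threshold. Section 5 gives the examples and the lower bound above it.

## 2 Notation

Let $G=(V,E)$ be a simple graph with $n$ vertices, average degree $d$, maximum degree $\Delta$ and adjacency matrix $M$. Let $J$ be the all-ones matrix, and put

$$L=\ln d,\qquad R=M-\tfrac dnJ,\qquad \lambda=\|R\|,$$

where $\|\cdot\|$ is the operator norm. For a regular graph, $\lambda$ is the largest absolute value of a non-trivial eigenvalue.

For $S\subseteq V$, we write $G_S$ for the induced subgraph, $E(S)$ for its edge set, $e(S)=|E(S)|$, and $d_S(v)$ for the number of neighbors of $v$ in $S$. Then

$$2e(S)=\tfrac dn|S|^2+\mathbf 1_S^TR\mathbf 1_S,\qquad |\mathbf 1_S^TR\mathbf 1_S|\le\lambda|S|.\tag{1}$$

**Definition 1.** $G$ is *nearly regular* if $d\le n/\ln^3n$ and all its degrees are within $d/L^2$ of $d$. The class $\mathcal N(\theta)$ consists of the nearly regular graphs with $\lambda\le\theta d/L$.

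By (1), every graph in $\mathcal N(\theta)$ has modularity $O(1/L)$.

We fix $\beta\in(0,1)$ and put

$$g=\sqrt\beta,\qquad m=\lfloor\beta|E|\rfloor,\qquad s=\lfloor gn\rfloor.$$

Asymptotic statements refer to sequences of graphs in $\mathcal N(\theta)$, for a fixed $\theta$, with $d\to\infty$. Error terms are uniform over the sets and partitions involved. We often use that a set of size $O(n)$ has $e^{o(n)}$ subsets of size $o(n)$.

## 3 The graph-aware Rand index and its adjustment

A partition $\mathbf A$ of $V$ is *connected* if each part induces a connected subgraph. Let $b_{\mathbf A}$ be its set of *internal* edges, those with both ends in one part. Splitting parts into their components does not change $b_{\mathbf A}$, so we need not check that a ground truth is connected.

Let $\mathcal P_m$ be the set of connected partitions with exactly $m$ internal edges. We take the fix-intra-edges model of [14] to be the uniform law on $\mathcal P_m$, and $\mathbf B$ denotes a partition with this law. The estimate of [14] is

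$$\mathbb E\,|b_{\mathbf A}\cap b_{\mathbf B}|\approx |b_{\mathbf A}|\,m/|E|.$$

With $\alpha=|b_{\mathbf A}|/|E|$, the resulting adjusted Rand index is, up to the rounding of $m$,

$$\mathit{ARI}(\mathbf A,\mathbf B;G)=\frac{|b_{\mathbf A}\cap b_{\mathbf B}|/|E|-\alpha\beta}{(\alpha+\beta)/2-\alpha\beta}.\tag{2}$$

The denominator is at least $\frac12\min(\beta,1-\beta)$. We study the baseline

$$\operatorname{bias}(\mathbf A;G)=\mathbb E\,[\mathit{ARI}(\mathbf A,\mathbf B;G)].$$

It vanishes exactly when the estimate is correct, and approximating it is equivalent to approximating $\mathbb E|b_{\mathbf A}\cap b_{\mathbf B}|/|E|$. The threshold is

$$\theta^*=2g\,c(g),\qquad\text{where}\quad c(t)=\frac1{1-2t}\ln\frac{1-t}{t},\quad c(\tfrac12)=2.$$

## 4 Random connected partitions

### 4.1 Counting partitions outside the largest part

A *pointer map* on $U\subseteq V$ sends each $v\in U$ either to a neighbor in $U$ or to nothing. In the second case, $v$ is a *root*. The pointers form an undirected simple graph $\Gamma$, whose components are a connected partition of $G_U$. Every connected partition arises in this way, and there are $\prod_{v\in U}(1+d_U(v))$ pointer maps.

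**Lemma 1.** *Let $G\in\mathcal N(\theta)$ and $|U|=(1-g+o(1))n$. Among the connected partitions of $G_U$,*

- *(i) at least $((1-g)d)^{|U|}e^{-o(n)}$ have at most $2n$ internal edges;*
- *(ii) there are at most $((1-g)d)^{|U|}e^{o(n)}$ in total;*
- *(iii) at most $d^{|U|}e^{-nL^{1/4}/2}$ have all parts of size at most $n/L^2$ and at least $nd/L^{5/4}$ internal edges.*

*Proof.* (i) Put $d'=(|U|/n-L^{-1/4})d$, $q_v=\max(d',d_U(v))$ and $\sigma=L^{-5/4}$. Independently, let each $v\in U$ point to each of its neighbors in $U$ with probability $(1-\sigma)/q_v$, and be a root otherwise. Since

$$\sum_v\big(d_U(v)-d|U|/n\big)^2=\|R\mathbf 1_U\|^2\le\lambda^2n,$$

only $O(n/L^{3/2})$ vertices have $d_U(v)<d'$. The expected number of roots is therefore $O(n/L^{5/4})$.

Define $N_{uv}=M_{uv}/\sqrt{q_uq_v}$ for $u,v\in U$. This matrix is similar to a substochastic one, so its eigenvalues lie in $[-1,1]$. It is also the sum of a positive semidefinite matrix of rank one and a matrix of norm at most $\rho=\lambda/d'=O(1/L)$. Hence all its eigenvalues but the largest lie in $[-\rho,\rho]$. Moreover $\operatorname{tr}N^2=O(n/d)$, which also bounds the expected number of pairs pointing to each other.

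Call an edge of $G_U$ *spare* if its ends are joined in $\Gamma$ by a path $x_0,\dots,x_\ell$ with $\ell\ge2$. No vertex has two pointers, so for some $i$, every $x_j$ with $j\ne i$ points along the path towards $x_i$. For a given path and a given $i$, this has probability at most $(1-\sigma)^\ell\Delta\prod_{j=0}^{\ell}q_{x_j}^{-1}$. The expected number of spare edges is thus at most

$$\Delta\sum_{\ell\ge2}(\ell+1)(1-\sigma)^\ell\operatorname{tr}N^{\ell+1}\le\frac{\Delta}{\sigma^2}+\Delta\operatorname{tr}N^2\sum_{\ell\ge2}(\ell+1)\rho^{\ell-1}=o(n).$$

The last step uses $d\le n/L^3$.

By Markov's inequality, with probability at least $1/2$ the map has $o(n/L)$ roots, $o(n)$ mutual pairs and $o(n)$ spare edges. Each such map has probability at most $d'^{\,-|U|+o(n/L)}$. So there are at least $((1-g)d)^{|U|}e^{-o(n)}$ such maps. Every internal edge of the resulting partition is in $\Gamma$ or is spare, so there are at most $2n$ internal edges.

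It remains to see that a partition comes from only $e^{o(n)}$ of these maps. We recover $\Gamma$ by deleting $o(n)$ internal edges. Each component of $\Gamma$ contains a root, a mutual pair or a spare edge, so there are $r=o(n)$ components. A component with $t$ vertices is a tree or is unicyclic. Its pointers are determined by a root, a mutual pair or an orientation of its cycle, which gives at most $2t$ choices. The product of these numbers is at most $(2n/r)^r=e^{o(n)}$.

(ii) By the inequality of means and (1), there are at most $(1+\lambda+d|U|/n)^{|U|}$ pointer maps.

(iii) Consider such a partition, with $I$ internal edges. Each part has an adjacency matrix of norm at most $\lambda+d/L^2$. The squares of the internal degrees therefore sum to $O(nd^2/L^2)$.

Order each part so that every vertex but the first has an earlier neighbor in the part. Let $d^-(v)$ be the number of these neighbors, so that $\sum_v d^-(v)=I$. By pointing to earlier neighbors, we obtain $\prod_v\max(1,d^-(v))$ pointer maps that give this partition.

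Put $\tau=d/\sqrt L$. The vertices with $d^-(v)>\tau$ contribute $O(nd/L^{3/2})$ to $I$. For $1\le t\le\tau$, concavity gives $\ln t\ge(t-1)(\ln\tau)/\tau$. Hence

$$\sum_v\ln\max(1,d^-(v))\ge\big(I-n-O(nd/L^{3/2})\big)\frac{\ln\tau}{\tau}\ge(1-o(1))\,nL^{1/4}.$$

There are at most $(\Delta+1)^{|U|}=d^{|U|}e^{o(n)}$ pointer maps, and the bound follows. ∎

### 4.2 The law of the largest part

Define

$$H(S)=\frac{L}{2gd}\,\mathbf 1_S^TR\mathbf 1_S,\qquad Z=\sum_{|S|=s}e^{H(S)},\qquad D=((1-g)d)^{(1-g)n}.$$

Let $\nu(S)=e^{H(S)}/Z$ be the corresponding Ising measure on sets of size $s$. We have $H(S)=O(n)$ and

$$|H(S)-H(S')|=O\big(\sqrt{n\,|S\triangle S'|}\,\big).\tag{3}$$

When $|S|=gn+O(n/L)$, equation (1) gives

$$e(S)-m=gd\,\big(|S|-gn+H(S)/L\big)+O(nd/L^2).\tag{4}$$

A part that carries about $m$ edges thus saves $H(S)/L$ vertices. By Lemma 1, each saved vertex multiplies the number of partitions by roughly $e^L$. This explains the weight $e^{H(S)}$.

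**Theorem 1.** *Let $G\in\mathcal N(\theta)$, for any fixed $\theta$. Then*

- *(i) $|\mathcal P_m|=DZe^{o(n)}$;*
- *(ii) outside an event of probability at most $e^{-n}$, we can associate with $\mathbf B$ a set $S(\mathbf B)$ of size $s$ such that $|b_{\mathbf B}\triangle E(S(\mathbf B))|=o(nd)$, and for every set $S$ of size $s$,*
$$\mathbb P(S(\mathbf B)=S)\le e^{o(n)}\nu(S).$$

*Proof. Lower bound.* Fix $S_0$ of size $s$. Add or remove vertices to obtain a set $S$ of size $\lceil gn-H(S_0)/L+n/L^{5/4}\rceil$. By (3) and (4),

$$0\le e(S)-m=O(nd/L^{5/4}).$$

The set $V\setminus S$ spans $\Omega(nd)$ edges, so it contains a matching with $\Delta$ edges. Let $U$ be $V\setminus S$ without the vertices of this matching. Then $|U|=(1-g)n+H(S_0)/L-o(n/L)$. Lemma 1(i) provides $De^{H(S_0)-o(n)}$ connected partitions $\mathbf C$ of $G_U$ with $|b_{\mathbf C}|\le2n$.

Given $\mathbf C$, delete vertices from $S$ one at a time until the remaining set $S'$ satisfies $e(S')+|b_{\mathbf C}|\le m$. The deficit $r$ is less than $\Delta$. Take as parts the components of $G_{S'}$, the parts of $\mathbf C$, $r$ edges of the matching, and singletons elsewhere. This partition lies in $\mathcal P_m$ and determines $\mathbf C$. Its internal edges differ from $E(S_0)$ in $o(nd)$ edges.

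If the same partition also arises from $S_1$, then $e(S_0\cap S_1)\ge e(S_0)-o(nd)$. By (1), $|S_0\triangle S_1|=o(n)$. So each partition arises from at most $e^{o(n)}$ sets, and

$$|\mathcal P_m|\ge DZe^{-o(n)}\ge d^{(1-g)n}e^{-O(n)}.\tag{5}$$

*Upper bound.* Call a part *large* if it has more than $n/L^2$ vertices. For a partition in $\mathcal P_m$, let $Y$ be the union of the large parts and $X$ the largest part, with $|Y|=yn$ and $|X|=xn$. Summing (1) over the parts gives $g^2\le xy+O(1/L)$. In particular $X$ is large. Since $(x+y)/2\ge\sqrt{xy}$,

$$y-g\ge\tfrac12(y-x)-O(1/L).\tag{6}$$

There are at most $L^2$ large parts. The number of partitions with given $x$ and $y$ is therefore at most $3^nL^{2(y-x)n}(\Delta+1)^{(1-y)n}$. By (5) and (6), their proportion in $\mathcal P_m$ is at most

$$\exp\big(O(n)-n(y-g)(L-4\ln L)\big).$$

For a large enough constant $C$, the event $y>g+C/L$ thus has probability at most $n^2e^{-2n}$. We discard it, and (6) then gives $x,y=g+O(1/L)$.

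Given $X$, the other large parts can now be chosen in $e^{o(n)}L^{O(n/L)}=e^{o(n)}$ ways. By (1), they contain $O(nd/L^2)$ edges.

We also discard the event that the small parts contain at least $nd/L^{5/4}$ edges. By Lemma 1(iii) and (5), its probability is at most $e^{O(n)-nL^{1/4}/2}$.

Every remaining partition has $0\le m-e(X)=o(nd/L)$. By (4),

$$|X|=gn-H(X)/L+o(n/L).$$

By Lemma 1(ii), the number of remaining partitions with a given $X$ is at most

$$e^{o(n)}((1-g)d)^{n-|X|}=De^{H(X)+o(n)}.$$

Obtain $S(\mathbf B)$ from $X$ by adding or removing $O(n/L)$ vertices according to a fixed rule. Each set $S$ arises from at most $e^{o(n)}$ sets $X$, and $H(X)=H(S)+o(n)$ by (3). So at most $De^{H(S)+o(n)}$ partitions have $S(\mathbf B)=S$. Together with (5), this proves both statements. ∎

### 4.3 Graphs below the threshold

We use the inequality of Kearns and Saul [10], proved in full in [3]. If $X$ is a Bernoulli variable with mean $p$, then for all real $t$,

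$$\mathbb E\,e^{t(X-p)}\le e^{t^2/(4c(p))}.\tag{7}$$

**Theorem 2.** *Let $\theta<\theta^*$ and $\varepsilon>0$. There is $\gamma>0$ such that every $G\in\mathcal N(\theta)$ of large enough degree and every partition $\mathbf A$ satisfy*

$$\mathbb P\big(|\mathit{ARI}(\mathbf A,\mathbf B;G)|>\varepsilon\big)\le e^{-\gamma n}.$$

*In particular, $\max_{\mathbf A}|\operatorname{bias}(\mathbf A;G)|\to0$.*

*Proof.* Put $p=s/n$. Under $\mathbb P_p$, let $S$ contain each vertex independently with probability $p$, and write $z=\mathbf 1_S-p\mathbf 1$. Let $K$ be the positive semidefinite part of $\frac{L}{2gd}R$.

We have $\mathbf 1^TR\mathbf 1=0$, and the entries of $R\mathbf 1$ are at most $d/L^2$ in absolute value. Hence $H(S)\le z^TKz+o(n)$. Since $\operatorname{tr}R^2\le nd$, we also have

$$\|K\|\le\frac{\theta}{2g}<c(g),\qquad \operatorname{tr}K\le\sqrt{n\operatorname{tr}K^2}=O(nL/\sqrt d)=o(n).$$

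Fix $r>1$ with $r\theta/(2g)<c(g)$, and let $\zeta$ be a standard Gaussian vector. Applying (7) to each coordinate of $z$,

$$\mathbb E_p\,e^{rz^TKz}=\mathbb E_\zeta\mathbb E_p\,e^{\sqrt{2r}\,\zeta^TK^{1/2}z}\le\mathbb E_\zeta\,e^{r\zeta^TK\zeta/(2c(p))}=\det\Big(I-\frac{rK}{c(p)}\Big)^{-1/2}.$$

The eigenvalues of $rK/c(p)$ stay bounded away from 1. The right side is therefore $e^{O(\operatorname{tr}K)}=e^{o(n)}$.

The average of $H$ over sets of size $s$ is $O(L)$. By Jensen's inequality, $Z\ge\binom nse^{-o(n)}$. Also $\binom ns p^s(1-p)^{n-s}\ge1/(n+1)$. For any family $\mathcal S$ of sets, Hölder's inequality now gives

$$\nu(\mathcal S)\le e^{o(n)}\,\mathbb E_p\big[e^{z^TKz}\mathbf 1_{S\in\mathcal S}\big]\le e^{o(n)}\,\mathbb P_p(\mathcal S)^{1-1/r}.$$

Fix $\eta>0$, and let $\mathcal S$ consist of the sets with $\big||E(S)\cap b_{\mathbf A}|-p^2|b_{\mathbf A}|\big|>\eta nd$. One vertex changes this count by at most $2d$. The bounded differences inequality [12] gives $\mathbb P_p(\mathcal S)\le2e^{-\eta^2n/2}$. Theorem 1(ii) and (2) complete the proof, once $\eta$ is small in terms of $\varepsilon$ and $\beta$. ∎

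The bound is uniform in $\mathbf A$, so it also holds when $\mathbf A$ is random and independent of $\mathbf B$. By Appendix B, it applies with high probability to Erdős–Rényi graphs of expected degree between $\ln^2n$ and $n/\ln^4n$.

## 5 Graphs above the threshold

### 5.1 Graphs built from classes

A *template* consists of a partition of $V$ into classes $T_1,\dots,T_k$ of size at least $\sqrt n$, and a symmetric non-negative matrix $(\omega_{ij})$ whose row sums are the *volumes* $\mu_i=|T_i|/n$. It defines a symmetric stochastic matrix

$$\Omega_{uv}=\frac{\omega_{ij}}{n\mu_i\mu_j}\qquad(u\in T_i,\ v\in T_j).$$

**Definition 2.** A nearly regular graph *follows the template with strength $\theta$* if

$$\Big\|R-\frac{\theta d}{L}\big(\Omega-J/n\big)\Big\|=o(d/L).$$

Such graphs have $\lambda\le(\theta+o(1))d/L$. Appendix B generates them for every template.

Assume that $\theta>\theta^*$, and put $\kappa=\theta/(2g)$. With $h(t)=-t\ln t-(1-t)\ln(1-t)$, define on $[0,1]$

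$$\chi(t)=h(t)+\kappa(t-\tfrac12)^2,\qquad W(t)=\max\chi-\chi(t).$$

By Appendix A, $W$ has exactly two zeros $t_-<g<t_+$, and $t_-+t_+=1$. Moreover, $W(t)$ lies between two positive constant multiples of the squared distance from $t$ to the nearest zero.

The *profile* of a set $S$ is the vector with entries $a_i=|S\cap T_i|/|T_i|$. For $a\in[0,1]^k$, the *mean* is $\sum_i\mu_ia_i$ and the *cost* is

$$\Psi(a)=\sum_i\mu_iW(a_i)+\frac\kappa2\sum_{i,j}\omega_{ij}(a_i-a_j)^2.$$

**Lemma 2.** *Let $G$ follow a template with strength $\theta>\theta^*$, and let $a^*\in[0,1]^k$ have mean $g+o(1)$. With probability $1-o(1)$, the profile $a$ of $S(\mathbf B)$ satisfies $\Psi(a)\le\Psi(a^*)+o(1)$.*

*Proof.* A set of size $s$ with profile $a$ has

$$\frac{H(S)}{n}=\kappa\Big(\sum_i\mu_ia_i^2-g^2-\frac12\sum_{i,j}\omega_{ij}(a_i-a_j)^2\Big)+o(1).$$

Since $k\le\sqrt n$, there are $\exp(n\sum_i\mu_ih(a_i)+o(n))$ such sets, and there are $e^{o(n)}$ profiles.

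The function $h(t)+\kappa t^2+W(t)$ is affine, and all these profiles have the same mean. So $a$ has $\nu$-probability $C_ne^{-n\Psi(a)+o(n)}$, where $C_n$ does not depend on $a$.

We can round $a^*$ to the profile of a set of size $s$, moving it by $o(1)$ in $L^1(\mu)$. This changes its cost by $o(1)$, so $C_n\le e^{n\Psi(a^*)+o(n)}$. Theorem 1(ii) and a union bound over profiles finish the proof. ∎

To evaluate (2), we use the following consequence of (1) and Theorem 1(ii). If $\mathbf A$ has parts $A_j$, then with probability $1-o(1)$,

$$\alpha=\sum_j\frac{|A_j|^2}{n^2}+o(1),\qquad\frac{|b_{\mathbf A}\cap b_{\mathbf B}|}{|E|}=\sum_j\frac{|A_j\cap S(\mathbf B)|^2}{n^2}+o(1).\tag{8}$$

### 5.2 Planted partitions

**Theorem 3.** *Let $G$ follow a template with diagonal $\omega$ and strength $\theta>\theta^*$.*

- *(i) Suppose there are $k$ equal classes, where $k$ is a large enough constant, and let $\mathbf A$ be the partition into classes. Then $\liminf\operatorname{bias}(\mathbf A;G)>0$. Such graphs can be taken to be regular.*
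- *(ii) Suppose $\beta\ne1/4$ and there are two classes, the first of volume $\mu_1\to v=(g-t_-)/(t_+-t_-)$. Let $\mathbf A$ consist of $T_1$ and singletons. Then*
$$\operatorname{bias}(\mathbf A;G)\to\frac{v^2(t_+^2-\beta)}{(v^2+\beta)/2-v^2\beta},$$
*and this limit tends to 1 as $\theta\to\infty$.*

*Proof.* (i) Start with all coordinates equal to $t_-$, and raise them one at a time towards $t_+$ until the mean is $g$. The resulting vector has cost at most $(\max W)/k$, which is less than $W(g)$ for large $k$.

By Lemma 2, with probability $1-o(1)$ the profile $a$ stays at a distance bounded below from $(g,\dots,g)$. By (2) and (8),

$$\mathit{ARI}(\mathbf A,\mathbf B;G)=\frac{2}{1+(k-2)\beta}\cdot\frac1k\sum_i(a_i-g)^2+o(1).\tag{9}$$

This proves the bound. Appendix B gives regular examples.

(ii) The vector $(t_+,t_-)$ has mean $g+o(1)$ and cost 0. By Lemma 2, both coordinates of $a$ are within $o(1)$ of $\{t_-,t_+\}$. The four possibilities have limiting means $t_-$, $t_+$, $1-g$ and $g$. Since $g\ne1/2$, only $(t_+,t_-)$ is possible, and (8) gives the limit. As $\theta\to\infty$, we have $t_+\to1$ and $v\to g$. ∎

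The strength can be taken arbitrarily close to $\theta^*$, so Theorem 2 fails on $\mathcal N(\theta)$ for every $\theta>\theta^*$.

Part (i) covers the planted model $\mathcal G(n,p,q,\mathbf A)$ of [14], with $k$ equal parts and expected degree between $\ln^2n$ and $n/\ln^4n$. Its strength is the limit of $\frac{p-q}{p+(k-1)q}\ln d$.

For example, take $k=2$ and $\beta=1/4$, so that $\theta^*=2$. The baseline tends to 0 when $\theta<2$. When $\theta>2$, the vectors of mean $g$ and cost 0 are $(t_+,t_-)$ and $(t_-,t_+)$. By (9), the baseline tends to $u^2/2$, where $u=2t_+-1$ is the positive solution of $u=\tanh(\theta u/2)$.

### 5.3 Impact on other adjustments

A more elaborate estimate might still work above $\theta^*$. We now give a conditional lower bound against all efficient estimates.

A problem is *SSE-hard* if Small-Set Expansion reduces to it in the sense of [16]. Under the Small-Set Expansion Hypothesis [15], such a problem is NP-hard. We use a result of Raghavendra, Steurer and Tulsiani [16, Theorem 3.5 with $q=2$; see also Corollary 3.6].

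An instance is a symmetric non-negative matrix $\omega'$ of total weight 1, with row sums $\mu'_i$. Write $\operatorname{cut}'(I)=\sum_{i\in I,j\notin I}\omega'_{ij}$. There is $c_0>0$ such that, for arbitrarily small $\varepsilon>0$, it is SSE-hard to distinguish the following cases.

- **Yes:** some $I$ has $\mu'(I)=1/2$ and $\operatorname{cut}'(I)\le\varepsilon$.
- **No:** every $I$ with $0.1\le\mu'(I)\le0.9$ has $\operatorname{cut}'(I)\ge c_0\sqrt\varepsilon$.

**Theorem 4.** *Let $\beta\in(0,1)$ be rational and $\theta>\theta^*$. There is $\gamma>0$ such that, for every $d_0$, approximating $\operatorname{bias}(\mathbf A;G)$ within $\gamma$ on graphs $G\in\mathcal N(\theta)$ with $d\ge d_0$ is SSE-hard under randomized polynomial-time reductions.*

*Proof.* Replace $\theta$ by a smaller rational number above $\theta^*$. Graphs of this strength eventually lie in the original class. Write

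$$g=(1-\delta)t_0+\delta t_1,\qquad \{t_0,t_1\}=\{t_-,t_+\},\qquad 0<\delta\le\tfrac12.$$

These numbers are computable, and $\delta=1/2$ exactly when $\beta=1/4$.

*Rounding a profile.* Let $a$ have mean $g+o(1)$. Let $\hat a_i$ be the zero of $W$ nearest to $a_i$, and put $I(a)=\{i:\hat a_i=t_1\}$. Write $\operatorname{cut}$ for the cut function of $\omega$. With constants depending only on $\beta$ and $\theta$,

- (a) $\sum_i\mu_i(a_i-\hat a_i)^2=O(\Psi(a))$;
- (b) $|\mu(I(a))-\delta|=O(\sqrt{\Psi(a)})+o(1)$;
- (c) $\operatorname{cut}(I(a))=O(\Psi(a))$.

Here (a) is the lower bound on $W$, and (b) follows from (a) by Cauchy–Schwarz. For (c), sum the inequality

$$(\hat a_i-\hat a_j)^2\le3\big[(\hat a_i-a_i)^2+(a_i-a_j)^2+(a_j-\hat a_j)^2\big]$$

with weights $\omega_{ij}$.

Conversely, let $I$ be a set of classes with $\mu(I)$ close to $\delta$. Put $t_1$ on $I$ and $t_0$ elsewhere, and add a constant to make the mean equal to $g$. By Lemma 2, with probability $1-o(1)$ the profile $a$ of $S(\mathbf B)$ satisfies

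$$\Psi(a)=O\big(\operatorname{cut}(I)+(\mu(I)-\delta)^2\big)+o(1).\tag{10}$$

*The template.* Choose a small constant $w>0$, then a much smaller $\varepsilon$, and put $\xi=\varepsilon^{3/8}$. Take $n$ large and at least the cube of the number of vertices of the instance.

Give instance vertex $i$ a class of size $\lceil w\mu_i'n\rceil+\lceil\sqrt n\rceil$, and put $\omega_{ij}=w\omega'_{ij}$ for $i\ne j$. These classes have total volume $w+o(1)$. The remaining classes, described below with volumes up to $o(1)$, have no off-diagonal weight. The diagonal of $\omega$ is chosen to give the correct row sums. We generate $G$ as in Appendix B.

*Case $\delta<1/2$.* Add classes $P,Q,Q'$ of volumes $\delta+\xi$, $\delta-w/2$ and $1-2\delta-\xi-w/2$. Let $\mathbf A$ consist of $P$ and singletons.

In the Yes case, apply (10) to $Q$ together with one side of the good cut. This gives $\Psi(a)=O(\varepsilon)$. By (b), $\mu(I(a))\le\delta+O(\sqrt\varepsilon)$, which is less than the volume of $P$. Hence $P\notin I(a)$.

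In the No case, apply (10) to $P$ alone. This gives $\Psi(a)=O(\xi^2)=O(\varepsilon^{3/4})$. Let $x$ be the $\mu'$-measure of the instance vertices in $I(a)$. By (c), their cut in the instance is $O(\varepsilon^{3/4}/w)<c_0\sqrt\varepsilon$. So $|x-1/2|>0.4$.

If $P\notin I(a)$, then up to $O(\xi)$ the volume $\mu(I(a))$ is one of

$$wx,\qquad\delta+w(x-\tfrac12),\qquad1-2\delta+w(x-\tfrac12),\qquad1-\delta+w(x-1).$$

For small $w$, each of these differs from $\delta$ by at least $w/3$. For the third, consider $\delta=1/3$ and $\delta\ne1/3$ separately. This contradicts (b), so $P\in I(a)$.

By (a) and (8),

$$\operatorname{bias}(\mathbf A;G)=\frac{\delta^2(t^2-\beta)}{(\delta^2+\beta)/2-\delta^2\beta}+O(\xi),$$

with $t=t_0$ in the Yes case and $t=t_1$ in the No case.

*Case $\delta=1/2$.* Add classes $P,P'$ of volume $(1+2\xi)/4$ each, and $Q,Q'$ of volume $(1-2\xi-2w)/4$ each. Let $\mathbf A$ consist of $P\cup P'$ and its complement.

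In the Yes case, apply (10) to $P$, $Q$ and one side of the good cut. Then $\Psi(a)=O(\varepsilon)$, and (b) forces exactly one of $P,P'$ into $I(a)$.

In the No case, apply (10) to $P$ and $P'$. As before, $\Psi(a)=O(\xi^2)$ and $|x-1/2|>0.4$. If exactly one of $P,P'$ lay in $I(a)$, we would have

$$\mu(I(a))=\tfrac{1+j}{4}+w\big(x-\tfrac j2\big)+O(\xi)\quad\text{for some }j\in\{0,1,2\}.$$

This contradicts (b), so $I(a)$ contains both or neither. By (a) and (8), the bias is $O(\xi)$ in the Yes case and $2(t_+-\frac12)^2+O(\xi)$ in the No case.

For either value of $\delta$, the two main terms differ by a positive constant that depends only on $\beta$ and $\theta$. Let $\gamma$ be a third of this constant, and take $\varepsilon$ small enough. An approximation within $\gamma$ then decides the instance. ∎

## 6 Conclusion

For the uniform fix-intra-edges model on nearly regular graphs of growing degree, the adjustment of Poulin and Théberge is asymptotically exact on $\mathcal N(\theta)$ when $\theta<\theta^*$, and fails on this class when $\theta>\theta^*$. Under the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time adjustment has vanishing error beyond that threshold. A better estimate must therefore rely on more than near-regularity and a bound on the second eigenvalue.

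Our results are asymptotic, and the error terms decay slowly in $d$. They do not cover the critical value $\theta=\theta^*$, bounded degrees, heavy-tailed degrees, or the two non-uniform generation processes used in the experiments of [14]. Whether Theorem 4 holds assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$ remains open.

## Appendix A. The zeros of $W$

Differentiation gives $\chi'(t)=(1-2t)(c(t)-\kappa)$. With $u=|1-2t|$, we have

$$c(t)=\frac{2\operatorname{artanh}u}{u}=2\sum_{j\ge0}\frac{u^{2j}}{2j+1}.$$

This increases from 2 to infinity, with positive derivative for $u>0$.

The condition $\theta>\theta^*$ means that $\kappa>c(g)$. So $c(t)=\kappa$ has two solutions $t_-<g<t_+=1-t_-$ in $(0,1)$. They are the only maximizers of $\chi$, and $\chi''(t_\pm)<0$. The two quadratic bounds on $W$ follow by compactness. Finally, $t_+\to1$ as $\kappa\to\infty$.

## Appendix B. Graph generation

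Consider a random graph with independent edges and expected degrees $d_*+O(1)$, where $\ln^2n\le d_*\le n/\ln^4n$. We apply the Chernoff bound and the matrix Bernstein inequality [18]. With probability at least $1-n^{-10}$, both $\max_v|\deg v-d_*|$ and $\|M-\mathbb EM\|$ are $O(\sqrt{d_*\ln n})=o(d/L^2)$. The graph is then nearly regular. An Erdős–Rényi graph also has $\lambda=o(d/L)$.

**Any template.** Put $d_*=\sqrt n$ and $\eta=\theta/\ln d_*$. Join distinct vertices $u,v$ independently with probability

$$d_*\big((1-\eta)/n+\eta\,\Omega_{uv}\big).$$

This is less than 1 for large $n$, because $\Omega_{uv}\le n^{-1/2}$. Up to its diagonal, $\mathbb EM=d_*J/n+\eta d_*(\Omega-J/n)$. So with high probability the graph follows the template with strength $\theta$.

**The planted model.** With $k$ equal classes and densities $p$ and $q$, the same formula for $\mathbb EM$ holds with diagonal $\omega$ and $\eta=(p-q)/(p+(k-1)q)$. The model of [14] fixes the numbers of edges inside and between classes. This conditions two binomial variables on their integer means, an event of probability at least $n^{-4}$. The bounds above therefore still hold with high probability.

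**Regular graphs.** By Friedman's theorem [6], for every $r\ge3$ and every large even $N$, there is an $r$-regular graph on $N$ vertices whose non-trivial eigenvalues are at most $2\sqrt r$ in absolute value.

Let $M_0$ and $M_1$ be the adjacency matrices of such graphs, of degrees $r_0$ and $r_1=r_0+\lfloor\theta kr_0/\ln r_0\rfloor$. Put

$$M=(J_k-I_k)\otimes M_0+I_k\otimes M_1.$$

This graph is regular of degree $d=(k-1)r_0+r_1$. For the diagonal template with $k$ equal classes,

$$\|R-(r_1-r_0)(\Omega-J/n)\|=O(\sqrt d).$$

Letting $r_0\to\infty$, with $N$ large in terms of $r_0$, gives strength $\theta$.
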